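# Efficient Bernstein–von Mises theorems for semiparametric Bayesian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowal and Wu learn an unknown response transformation from the Bayesian bootstrap, and prove that their approximate posterior is consistent when it is supplied with a consistent pilot. This paper strengthens consistency to a joint Bernstein–von Mises theorem for the transformation and the regression parameters, at rate $n^{-1/2}$ and with the semiparametric efficient covariance. The theorem holds for (1) the posterior obtained from their prior and the exact likelihood, which needs no pilot, and (2) a sampler that adds one sparse least squares fit to each of their independent draws. Credible intervals and bands from either posterior have asymptotically exact coverage. The convergence is uniform over the whole response range in a weighted norm, requires no smoothness of the transformation, and allows unbounded covariates and nonsmooth errors. Without the added fit, the posterior variance of the transformation can be an arbitrarily small fraction of the information bound.

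## 1 Introduction

A monotone transformation of the response lets a simple regression model describe skewed, multimodal or bounded data. When the transformation is learned from the same data, the analysis should report the right amount of uncertainty about it. Posterior consistency does not settle this, because it determines neither the width nor the coverage of a credible band.

For data $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$, we study the model

$$g(y_i)=z_i,\tag{1}$$

$$z_i=f_\theta(x_i)+\epsilon_i.\tag{2}$$

Here $g$ is unknown and increasing, and $\theta\in\Theta\subseteq\mathbb R^d$. The errors are independent of the covariates and have a known distribution function $F_\epsilon$, with density $p$ and score $\psi=-p'/p$. Two cases motivate the assumptions below.

**Example 1.** In Gaussian linear regression, $f_\theta(x)=x^\top\theta$ and $\psi(e)=e$. With Gaussian covariates, the score, the regression function and the transformation are all unbounded.

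**Example 2.** Bayesian quantile regression uses asymmetric Laplace errors. Then $\psi$ is a step function, so the log-likelihood has no second derivative at its kinks.

Kowal and Wu (2025) write $g=F_Z^{-1}\circ F_Y$, where $F_Z$ and $F_Y$ are the latent and observed marginal distributions, and draw $F_Y$ from the Bayesian bootstrap (Rubin, 1981). Their main result, Theorem 2, assumes a continuous latent model, consistent marginal models and a consistent pilot posterior for $\theta$. It concludes that their posterior for $g$, which is based on a surrogate likelihood, is consistent pointwise and uniformly on bounded sets. Their Corollary 4 adds consistency for $\theta$ under a concavity condition. Neither result gives a rate or a limit law.

Joint posterior limit laws are known for the proportional hazards model on a bounded time interval (Kim, 2006; Ning and Castillo, 2024). These results use the hazard structure, which Examples 1 and 2 lack. James et al. (2021) place Dirichlet priors on the transformation for other error laws and assess them by simulation.

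Rank methods eliminate $g$ (Pettitt, 1982). Bickel and Ritov (1997) show under regularity conditions that ranks lose no information about $\theta$, and Hoff and Basu (2026) add results for binary responses and for prediction. These results do not describe a posterior for $g$. For maximum likelihood, Li et al. (2023) extend the approach of Zeng and Lin (2007) and obtain a joint limit for $(\theta,g)$. They censor the response at two fixed bounds, and assume bounded covariates, a thrice differentiable $F_\epsilon$ and a continuously differentiable $g$. We know of no earlier Bernstein–von Mises theorem for $(\theta,g)$ that covers either example.

This paper proves such a theorem. We derive the exact posterior under the prior of Kowal and Wu and introduce an adjustment of their sampler (Section 2). We then show that both have the same efficient Gaussian limit (Section 3). Section 4 discusses the scope of the result, and the supplementary material after the references contains all proofs.

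## 2 Methods

### 2.1 General case

We identify distribution functions with their measures. Let $\pi$ be the prior density of $\theta$. Kowal and Wu (2025, Section 2.1) induce a prior for $g$ by

$$g=F_Z^{-1}\circ F_Y,\qquad F_Z(t)=\frac1n\sum_{i=1}^n\int F_\epsilon\{t-f_\theta(x_i)\}\,\pi(\theta)\,d\theta,\tag{3}$$

where $F_Y$ has a Dirichlet process prior. Since this $g$ has jumps, (1) is read as $y_i=\inf\{y:g(y)\ge z_i\}$.

**Proposition 1.** *If $\theta\sim\pi$ and $F_Y\sim\mathrm{DP}(\mu_0)$ independently, the posterior is proportional to $\Omega(\theta,F_Y)\,\pi(\theta)\,d\theta\;\mathrm{DP}(\mu_0+\sum_i\delta_{y_i})(dF_Y)$, where*

$$\Omega(\theta,F_Y)=\prod_{i=1}^n\frac{F_\epsilon\{g(y_i)-f_\theta(x_i)\}-F_\epsilon\{g(y_i-)-f_\theta(x_i)\}}{F_Y(y_i)-F_Y(y_i-)}.$$

Setting $\mu_0=0$ in this formula replaces the Dirichlet process by the Bayesian bootstrap, the default of Kowal and Wu. We call the result the *exact posterior*. Unlike the correction factor in their Theorem 1, $\Omega$ retains the pairing of responses with covariates.

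### 2.2 A Monte Carlo adjustment

Kowal and Wu adjust each draw of $g$ by a location and a scale. We use a piecewise linear adjustment instead, and draw it from a Gaussian approximation to its conditional posterior.

The sampler starts from pairwise comparisons, as in Cheng et al. (1995). Let $G$ be the distribution function of $\epsilon_1-\epsilon_2$. For $j\le n/2$, put

$$O_j=1\{y_{2j-1}<y_{2j}\},\qquad G_j(\theta)=G\{f_\theta(x_{2j})-f_\theta(x_{2j-1})\}.$$

Let $\tilde\theta$ minimize $\sum_j\{O_j-G_j(\theta)\}^2$ over $\Theta_n=\{\theta\in\Theta:|\theta|\le\log^2n\}$.

Fix equally spaced knots $a_0<\dots<a_J$ with mesh $\Delta$. Let $\phi_1,\dots,\phi_{J-1}$ be the hat functions at the interior knots, and write $\dot f_\theta=\nabla_\theta f_\theta$.

**Algorithm 1: one independent draw of $(\theta,g)$.**

1. Draw $\alpha^y\sim\mathrm{Dirichlet}(1,\dots,1)$. Let $\alpha^x$ be an independent copy, or set $\alpha_i^x=1/n$. Compute
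$$\tilde F_Y(t)=\sum_i\alpha_i^y1\{y_i\le t\},\qquad \tilde F_Z(t)=\sum_i\alpha_i^xF_\epsilon\{t-f_{\tilde\theta}(x_i)\},\qquad g^*=\tilde F_Z^{-1}\Big(\frac n{n+1}\tilde F_Y\Big).$$
2. Put $z_i=g^*(y_i)$ and $e_i=z_i-f_{\tilde\theta}(x_i)$. Form the matrix $S$ with rows
$$\Big(\psi(e_i)\dot f_{\tilde\theta}(x_i)^\top,\ \{\phi_j'(z_i)-\phi_j(z_i)\psi(e_i)\}_{j=1}^{J-1}\Big).$$
3. Draw $N\sim N(\mathbf 1_n,I_n)$ and compute $(b,c)=(S^\top S)^{-1}S^\top N$. Return $\theta=\tilde\theta+b$ and $g=g^*+\sum_jc_j\,\phi_j\circ g^*$.

If $S^\top S$ is singular or $g$ is not monotone, return $(\tilde\theta,g^*)$. The proof shows that this has probability tending to zero.

Step 1 is the first step of Algorithm 3 of Kowal and Wu, with a point mass as pilot. Each row of $S$ has at most $d+2$ nonzero entries, so Steps 2 and 3 cost $O(n)$ operations for fixed $d$ and $J\le n$. The mean in Step 3 is the scoring step of Berndt et al. (1974). Yiu et al. (2023) also correct posterior draws one at a time, using the efficient influence function of a chosen functional. Algorithm 1 does not need that function.

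## 3 Theory

Let $(\theta_0,g_0)$ be the truth and $\dot f=\dot f_{\theta_0}$. Let $Z=f_{\theta_0}(X)+\epsilon$ have distribution function $H$ and density $h$. For $\eta=(b,A)$, with $b\in\mathbb R^d$ and $A$ bounded and Lipschitz, define

$$v_\eta(x,z)=A(z)-b^\top\dot f(x),\qquad s_\eta(x,z)=A'(z)-v_\eta(x,z)\,\psi\{z-f_{\theta_0}(x)\}.$$

Let $\mathbb H$ be the completion of these pairs under $\|\eta\|^2=\mathbb E\,s_\eta(X,Z)^2$. Pairs with smooth, compactly supported $A$ are dense. For them, $s_\eta$ is the score of the path $u\mapsto(\theta_0+ub,\ g_0+uA\circ g_0)$.

Because $g_0$ is unbounded, we measure error on the scale of $H$:

$$\Psi_n(\theta,g)=\sqrt n\,\big(\theta-\theta_0,\ H\circ g\circ g_0^{-1}-H\big).$$

This lies in the space $L_\infty(\mathcal T)$ of bounded functions on $\mathcal T=\{1,\dots,d\}\sqcup\mathbb R$. The derivative of $\Psi_n/\sqrt n$ along the path is $\Gamma\eta=(b,hA)$.

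By Lemma 1 below, each coordinate of $\Gamma$ has a representer: $\Gamma_\tau\eta=\langle\eta_\tau,\eta\rangle$. Thus the $s_{\eta_\tau}$ are the efficient influence functions (van der Vaart, 1998, Chapter 25). They have conditional mean zero given $X$, so not knowing the covariate law costs nothing. Let $W$ be the centered Gaussian process with the efficient covariance $\langle\eta_\tau,\eta_{\tau'}\rangle$.

Put $T_n=\exp\{(\log\log n)^{1/2}\}$. Deterministic knots are *admissible* if $\Delta\asymp n^{-\gamma}$ for some $0<\gamma<1/6$ and, for some constant $C$ and all large $n$,

$$-a_0,\ a_J\in[T_n,T_n^C],\qquad \frac{H(a_0)}{h(a_0)}+\frac{1-H(a_J)}{h(a_J)}\le\log^Cn.\tag{4}$$

Admissible knots always exist under the assumptions below. The default $-a_0=a_J=T_n$ satisfies (4) whenever the law of $f_{\theta_0}(X)$ is compactly supported, log-concave, or a finite mixture of such laws.

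**Theorem 1.** *Suppose the data are i.i.d. from (1)–(2), where $\theta_0$ is interior to $\Theta$ and $g_0$ is an increasing bijection from an open interval $\mathcal Y$ onto $\mathbb R$. Assume that*

- *(1.1) $p$ is positive and log-concave, and $|\psi(e)|\le C(1+|e|)^C$;*
- *(1.2) $\mathbb E\exp\{D(X)^c\}<\infty$ for some $c>0$, where either (a) $f_\theta(x)=x^\top\theta$, $\Theta=\mathbb R^d$ and $D(x)=|x|$, or (b) $\Theta$ is compact and convex, and $\theta\mapsto f_\theta(x)$ and its first two derivatives are continuous and bounded by $D(x)$;*
- *(1.3) $\operatorname{cov}\{\dot f(X)\}$ is nonsingular, and $f_\theta(X)-f_{\theta_0}(X)$ is not almost surely constant for any $\theta\ne\theta_0$;*
- *(1.4) the prior density $\pi$, which may depend on the covariates, converges in probability, uniformly near $\theta_0$, to a positive continuous function.*

*Let $\Pi_n$ be either the exact posterior or the conditional law, given $\mathcal D_n$, of the output of Algorithm 1 with admissible knots. Then there are functions $V_n$ of the data, the same in both cases, such that*

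$$d_{\mathrm{BL}}\big\{\Pi_n(\Psi_n-V_n\in\cdot\,),\ \mathrm{pr}(W\in\cdot\,)\big\}\to0\quad\text{in probability},$$

*where $d_{\mathrm{BL}}$ is the bounded Lipschitz distance on $L_\infty(\mathcal T)$. Moreover, $V_n$ converges weakly to $W$ in $L_\infty(\mathcal T)$, and for each $\tau$,*

$$V_n(\tau)=n^{-1/2}\sum_{i=1}^n s_{\eta_\tau}\{x_i,g_0(y_i)\}+o_P(1).$$

No assumption concerns the behavior of a pilot or of a posterior. Examples 1 and 2 are covered for all sub-exponential covariates with nonsingular covariance, and so are logistic errors. Condition (1.4) admits every fixed positive continuous prior density. It also admits the Zellner prior used in the simulations of Kowal and Wu. The transformation $g_0$ need not be absolutely continuous.

On compact sets, the weighting by $H$ can be removed.

**Corollary 1.** *Under the conditions of Theorem 1, let $K\subset\mathcal Y$ be compact and let $(\hat\theta,\hat g)$ be the coordinatewise and pointwise medians of $\Pi_n$. These estimators are asymptotically efficient. The sampling law of $\sqrt n(\hat\theta-\theta_0,\hat g-g_0)$ and the posterior law of $\sqrt n(\theta-\hat\theta,g-\hat g)$ have the same Gaussian limit in $\mathbb R^d\times L_\infty(K)$. If $r_n$ is the posterior $(1-\alpha)$ quantile of $\sup_K|g-\hat g|$, where $0<\alpha<1$, then*

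$$\mathrm{pr}\Big(\sup_K|g_0-\hat g|\le r_n\Big)\to1-\alpha.$$

*The same holds for each coordinate of $\theta$.*

Some adjustment is needed, since Theorem 1 can fail for Step 1 alone.

**Proposition 2.** *In case (1.2)(a) of Theorem 1, fix $y\in\mathcal Y$ and shift all covariates by a vector $x_0$, so that $g_0$ becomes $g_0+x_0^\top\theta_0$. The unadjusted draw $g^*(y)$ is asymptotically normal given the data, with a limiting variance that does not depend on $x_0$. The information bound for $g(y)$ tends to infinity as $|x_0|\to\infty$.*

## 4 Discussion

The prior of Kowal and Wu supports efficient and calibrated inference for the transformation and the regression parameters together. To first order, one least squares fit per draw recovers what their surrogate likelihood omits.

The stronger conclusion uses more structure than their consistency theorem. We assume a correctly specified model, random covariates, a finite-dimensional $\theta$ and log-concave errors, and our convergence is in probability. We do not treat tied responses or a positive Dirichlet concentration. The conditions on the knots are asymptotic, and we have not studied their choice in small samples.

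The proof adapts several established ideas. The information calculus for transformation models is classical (Bickel et al., 1993). Localization follows the numerator and denominator method of Ghosal et al. (2000). Approximate invariance of the prior plays the role of the change of variable condition of Castillo and Rousseau (2015), and moving all latent values together resembles the group moves of Liu and Sabatti (2000). The main additional step is to condition on the latent values relative to a grid of knots. This leaves a nearly Gaussian posterior whose center is asymptotically free of the conditioning, including the unbounded tails.

## Supplementary material: proofs

### A.1 Conventions and elementary bounds

Positive constants $C,c$ and three types of positive deterministic sequence may change from line to line:

- $\ell$ is bounded by a power of $\log n$;
- $R$ is at most $n^{o(1)}$;
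- $\omega$ is $o(\log^{-k}n)$ for every $k$.

Thus $\ell\omega$, $\omega^{1/2}$ and $Rn^{-c}$ are all of type $\omega$. When a definition involves these sequences, a result that assumes it holds for every fixed choice, and a result that asserts it holds for some choice.

Statements about the data hold with probability tending to one. In particular, $\max_i\{D(x_i)+|\epsilon_i|\}\le\ell$. Truncation at such a level changes the expectations below by $O(n^{-2})$, and we truncate before applying Bernstein's or Hoeffding's inequality. The index $k$ refers to the data sorted by response, and $\zeta_k=g_0(y_k)$. We take $\psi$ nondecreasing and right-continuous.

Define a finite measure $\nu$ on pairs $(x,z)$ by

$$\int\varphi\,d\nu=\mathbb E\int\varphi\{X,f_{\theta_0}(X)+e\}\,p(e)\,d\psi(e).$$

By (1.1), $p(e)\ge\exp\{-C(1+|e|)^C\}$ and $\{1+\psi(e)^2\}p(e)\le Ce^{-c|e|}$. For any mixture $p_\mu(u)=\int p(u-m)\,d\mu(m)$, splitting the integral at $|u-m|=C\{1+\log^+(1/p_\mu(u))\}$ gives

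$$\int(\psi^2p)(u-m)\,d\mu(m)\le C\{1+\log^+(1/p_\mu(u))\}^C\,p_\mu(u).$$

Also $p''\le\psi^2p$ in the sense of distributions. Both $h$ and the density $p_Z$ of (3) are such mixtures. Together with (1.2), this gives

$$\log\frac1{h(u)}+\frac{|h'(u)|}{h(u)}\le C(1+|u|)^C,\qquad \mathrm{pr}(|Z|>|u|)+\nu(|z|>|u|)\le Ce^{-|u|^c}.\tag{5}$$

By (1.4), the mixing law of $p_Z$ gives mass at least $c$ to $[-\ell,\ell]$. Hence, with $L(u)=\ell(1+|u|)^C$ and $\chi=-p_Z'/p_Z$,

$$p_Z\ge e^{-L},\qquad|\chi|\le L,\qquad\chi'\ge-L.\tag{6}$$

The bound on $|\chi|$ implies that, for any interval $I$ and any finite $u$ in its closure,

$$F_Z(I)\ge p_Z(u)\min(|I|,1)/L(u).\tag{7}$$

**Admissible knots.** By (5), $1-H(T_n^C)\le\{1-H(T_n)\}/e$ for some $C$. The hazard $h/(1-H)$ is therefore at least $T_n^{-C}$ somewhere in $[T_n,T_n^C]$, and we may put $a_J$ there. The left tail is symmetric.

For the default choice, log-concavity of $p$ bounds both ratios in (4) when $f_{\theta_0}(X)$ is bounded. Log-concavity of $h$ bounds them when $f_{\theta_0}(X)$ is log-concave. Such bounds pass to finite mixtures.

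Fix admissible knots from now on. For the exact posterior they are only a device of the proof. By (5), $1/h\le R$ on $[a_0-1,a_J+1]$, and $H(a_0)+1-H(a_J)\le\omega$.

Let $\mathcal S_n$ consist of the continuous functions that are linear between knots and constant on each tail. Let $\mathbb H_n$ consist of the pairs $(b,A)$ with $A\in\mathcal S_n$ and $A(a_0)=A(a_J)=0$. Write $\mathcal P$ for the orthogonal projection of $\mathbb H$ onto $\mathbb H_n$.

### A.2 The information space

**Lemma 1.** *For $\eta=(b,A)$ and $\xi=(\beta,B)$ in $\mathbb H$,*

$$\langle\eta,\xi\rangle=\int A'B'h+\int v_\eta v_\xi\,d\nu.\tag{8}$$

*Moreover, $|b|\le C\|\eta\|$ and, with $hA=0$ at $\pm\infty$,*

$$|(hA)(z)-(hA)(z')|\le C|H(z)-H(z')|^{1/2}\|\eta\|,\qquad z,z'\in[-\infty,\infty].\tag{9}$$

*Proof.* It suffices to treat bounded Lipschitz $A$. The conclusions then identify elements of the completion with pairs $(b,A)$ in which $A$ is locally absolutely continuous.

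Given $X$, put $a(e)=v_\eta\{X,f_{\theta_0}(X)+e\}$. Integration by parts gives $\int(a^2)'\psi p=\int a^2\psi^2p-\int a^2p\,d\psi$. Expanding $\int(a'-a\psi)^2p$ and polarizing proves (8).

By (1.3), the form $(a,b)\mapsto\int_{|z|\le C}(a-b^\top\dot f)^2d\nu$ on $\mathbb R^{1+d}$ is positive definite for large $C$. On this range, (8) bounds $|A(z)-A(0)|$ by a constant times $\|\eta\|$. Hence $|b|\le C\|\eta\|$.

Finally, $\mathbb E\{\psi(\epsilon)\mid Z\}=-(h'/h)(Z)$, so

$$\mathbb E(s_\eta;\,z<Z\le z')=(hA)(z')-(hA)(z)+b^\top\mathbb E\{\dot f(X)\psi(\epsilon);\,z<Z\le z'\}.$$

The Cauchy–Schwarz inequality gives (9). ∎

In particular, for $\eta\in\mathbb H_n$ with $\|\eta\|\le1$,

$$|b|\le C,\qquad\|A\|_\infty\le R,\qquad\|A'\|_\infty\le R\Delta^{-1/2};\qquad\text{also }\dim\mathbb H_n\le R/\Delta.\tag{10}$$

Define $\hat\xi\in\mathbb H_n$ by $\langle\hat\xi,\eta\rangle=n^{-1/2}\sum_ks_\eta(x_k,\zeta_k)$ for all $\eta\in\mathbb H_n$, and put $V_n=\Gamma\hat\xi$. Let $W_n$ be a standard Gaussian vector in $\mathbb H_n$, independent of the data.

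**Lemma 2.**

*(a) $\sup_\tau\|\eta_\tau-\mathcal P\eta_\tau\|\le\omega$.*

*(b) If $\xi=(\beta,B)\in\mathbb R^d\times\mathcal S_n$ and $|B(a_j)|\le\ell h(a_j)^{-1/2}$ for $j=0,J$, then $\|\Gamma(\xi-\mathcal P\xi)\|_\infty\le\omega$.*

*(c) Both $V_n$ and $\Gamma W_n$ converge weakly to $W$, and $V_n$ has the expansion in Theorem 1.*

*Proof.* (a) Put $T_n'=\exp\{(\log\log n)^{1/3}\}$. If $\tau\in\mathbb R$ and $|\tau|>T_n'$, then $\|\eta_\tau\|\le\omega$ by (5) and (9).

For any other $\tau$, write $\eta_\tau=(b,A)$ and $\Phi(\eta)=\|\eta\|^2-2\Gamma_\tau\eta$. Since $\Phi(\eta)-\Phi(\eta_\tau)=\|\eta-\eta_\tau\|^2$, it suffices to move $\eta_\tau$ into $\mathbb H_n$ while increasing $\Phi$ by at most $\omega$.

We have $\|\eta_\tau\|\le C$, so $|A|\le K_n:=\exp\{(T_n')^C\}$ on $[-T_n',T_n']$. Let $\tilde A$ equal $A$ truncated at $\pm K_n$ for $|z|\le T_n-1$, vanish for $|z|\ge T_n$, and be linear in between. This leaves $\Gamma_\tau$ unchanged.

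The first term of (8) increases by at most $K_n^2\,\mathrm{pr}(|Z|>T_n-1)\le\omega$. The integrand of the second term does not increase where $|z|\le T_n-1$ and $|b^\top\dot f|\le K_n$. The remaining region contributes at most

$$4K_n^2\,\nu(|z|>T_n-1)+4\int_{|b^\top\dot f|>K_n}(b^\top\dot f)^2d\nu\le\omega.$$

Now interpolate $\tilde A$ at the knots. By Jensen's inequality and (5), $\int(\tilde A')^2h$ increases by a factor of at most $e^{\ell\Delta}$. By Cauchy–Schwarz, $\tilde A$ moves by at most $R\Delta^{1/2}$ uniformly. The result lies in $\mathbb H_n$, and $\Phi$ has increased by at most $\omega$ in total.

(b) Let $B_0\in\mathcal S_n$ equal $B$ on both tails. Inside $[a_0,a_J]$, let it fall linearly to zero over a distance of order $1/\log n$ from each end, and vanish elsewhere. On these two ramps, $h$ varies by a bounded factor. By (4), the ramp and tail at $a_j$ together have probability at most $\ell h(a_j)$. Thus

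$$\|(0,B_0)\|^2\le2\int(B_0')^2h+2\,\mathbb E\{B_0(Z)^2\psi(\epsilon)^2\}\le\ell.$$

Since $\xi-(0,B_0)\in\mathbb H_n$, we have $\Gamma_\tau(\xi-\mathcal P\xi)=\langle\eta_\tau-\mathcal P\eta_\tau,(0,B_0)\rangle$. Apply (a).

(c) We have $V_n(\tau)=n^{-1/2}\sum_ks_{\mathcal P\eta_\tau}(x_k,\zeta_k)$ and $\Gamma_\tau W_n=\langle\mathcal P\eta_\tau,W_n\rangle$. Part (a) and the central limit theorem give the expansion and finite-dimensional convergence. For $\eta\in\mathbb H_n$, (10) gives

$$\mathbb E\langle\hat\xi,\eta\rangle^4\le(3+R\Delta^{-2}/n)\|\eta\|^4.$$

By (9), the increments of both processes between $z$ and $z'$ have fourth moments at most $C|H(z)-H(z')|^2$. Kolmogorov's criterion on the scale $H(z)$ gives tightness. ∎

Theorem 1 therefore follows if each posterior can be coupled with $W_n$ so that

$$\Psi_n=V_n+\Gamma W_n+o_P(1)\quad\text{in }L_\infty(\mathcal T).\tag{11}$$

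### A.3 Regular configurations and linearization

For measures on $\mathbb R$, put $\varrho(\mu,\mu')=\sup_I|\mu(I)^{1/2}-\mu'(I)^{1/2}|$, where $I$ ranges over intervals. If $\mathbb F$ is the empirical measure of $n$ independent variables with continuous average law $\mu$, then

$$\mathrm{pr}\{\varrho(\mathbb F,\mu)>\lambda/\sqrt n\}\le Cn^2e^{-c\lambda^2}.\tag{12}$$

To see this, apply Bernstein's inequality to the intervals whose endpoints are $j/n$ quantiles of $\mu$. Every interval lies between two such intervals whose masses differ by at most $2/n$. The same proof applies to $\mathbb F=n^{-1}\sum_iE_i\mu_i$, with independent standard exponentials $E_i$ and probability measures $\mu_i$ averaging to $\mu$.

Let $H_{n,\theta}=n^{-1}\sum_iF_\epsilon\{\cdot-f_\theta(x_i)\}$, and let $\mathbb F^z$ be the empirical measure of a vector $z$. The metric $\varrho$ is bounded by the Hellinger distance, and $p$ has finite Fisher information. Applying (12) to $\zeta$, both unconditionally and given the covariates, yields

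$$\varrho(\mathbb F^\zeta,H)\le\ell/\sqrt n,\qquad\varrho(H_{n,\theta},H)\le\ell/\sqrt n+\ell|\theta-\theta_0|.\tag{13}$$

Each mesh interval $I$ has $H(I)\ge\Delta/R$, so $0<\mathbb F^\zeta(I)\le2H(I)$. Hence

$$n^{-1}\sum_kA'(\zeta_k)^2\le2\|\eta\|^2,\qquad\eta=(b,A)\in\mathbb H_n.\tag{14}$$

Call $(\theta,z)$, with $z_1<\dots<z_n$, *regular* if

$$|\theta-\theta_0|\le\ell/\sqrt n,\qquad\max_k|z_k|\le\ell,\qquad\varrho(\mathbb F^z,H)\le\ell/\sqrt n.$$

Say that $(\theta,z)$ has *profile* $\xi=(\beta,B)\in\mathbb R^d\times\mathcal S_n$ if $\theta=\theta_0+\beta/\sqrt n$ and

- (P1) $|\beta|\le\ell$, $\|B\|_\infty\le R$, and $|B(a_j)|\le\ell h(a_j)^{-1/2}$ for $j=0,J$;
- (P2) $|\sqrt n(z_k-\zeta_k)-B(\zeta_k)|\le R\Delta^{1/2}$ when $\zeta_k\in[a_0,a_J]$;
- (P3) $|z_k-\zeta_k|\le\min[\ell,\ \omega/\{\sqrt n\,h(\zeta_k)\}]$ for all other $k$.

**Lemma 3.** *Let $(\theta,z)$ be regular, and let $B_z\in\mathcal S_n$ interpolate $\sqrt n(\mathbb F^\zeta-\mathbb F^z)/h$ at the knots. Then $(\theta,z)$ has profile $(\sqrt n(\theta-\theta_0),B_z)$. If $u\in\mathbb R$ and $u'\in[-\infty,\infty]$ satisfy $\mathbb F^z(u')=\mathbb F^\zeta(u)$, then*

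$$\big|\sqrt n\{H(u')-H(u)\}-h(u)B_z(u)\big|\le\omega.\tag{15}$$

*If also $u\in[a_0,a_J]$, then*

$$|\sqrt n(u'-u)-B_z(u)|\le R\Delta^{1/2}.\tag{16}$$

*Proof.* Put $\mathbb G^z=\sqrt n(\mathbb F^z-H)$. The increments of $\mathbb G^z$ and $\mathbb G^\zeta$ over an interval $I$ are at most $\ell\{H(I)^{1/2}+n^{-1/2}\}$. With (4), this gives (P1). Next,

$$\sqrt n\{H(u')-H(u)\}=\mathbb G^\zeta(u)-\mathbb G^z(u').$$

The right side is bounded by $\ell$. Thus $|u'-u|\le R/\sqrt n$ whenever $u$ or $u'$ lies in $[a_0,a_J]$. Over distances $O(\Delta)$ there, the two processes vary by at most $\ell\Delta^{1/2}$, and $h$ varies by a factor $1+O(\ell\Delta)$. This proves (16), hence (P2), and (15) for $u\in[a_0,a_J]$.

For $u>a_J$, the square roots of $1-H(u)$ and $1-H(u')$ differ by at most $\ell/\sqrt n$. Therefore $\sqrt n|H(u')-H(u)|\le\omega$. Also $|h(u)B_z(u)|\le\omega$ by Lemma 2(b), since functions in $\mathbb H_n$ vanish at $u$. This proves (15). Finally, $\log h$ is $\ell$-Lipschitz on $[-\ell,\ell]$, so

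$$|H(z_k)-H(\zeta_k)|\ge h(\zeta_k)|z_k-\zeta_k|/\ell,$$

which gives (P3). The left tail is symmetric. ∎

**Lemma 4.** *Uniformly over all $(\theta,z)$ with a profile $\xi$, and all $\eta=(b,A)\in\mathbb H_n$ with $\|\eta\|\le1$, the residuals $e_k=z_k-f_\theta(x_k)$ satisfy*

$$\sum_k|\psi(e_k)-\psi(\epsilon_k)|\le R\sqrt n,\tag{17}$$

$$n^{-1/2}\sum_k\{A(\zeta_k)-b^\top\dot f_\theta(x_k)\}\psi(e_k)=n^{-1/2}\sum_kv_\eta(x_k,\zeta_k)\psi(\epsilon_k)+\int v_\eta v_\xi\,d\nu+o(1).\tag{18}$$

*Proof.* Write $\operatorname{osc}(e,r)=\psi(e+r)-\psi(e-r)$. Cover the set defined by (P1) with a deterministic $\Delta^{1/2}$-net $\mathcal N$ for the norm $|\beta|+\|B\|_\infty$, with $\log|\mathcal N|\le R/\Delta$. Let $\xi'\in\mathcal N$ be closest to $\xi$, and put

$$e_k'=\epsilon_k+v_{\xi'}(x_k,\zeta_k)/\sqrt n.$$

By (P2) and Taylor's formula, $|e_k-e_k'|\le\delta:=R(\Delta/n)^{1/2}$ when $\zeta_k\in[a_0,a_J]$.

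*Tails.* If $\zeta_k>a_J$, both $e_k$ and $e_k'$ lie within $r(\zeta_k)$ of $\epsilon_k$, where

$$r(z)=\min[\ell,\ \omega/\{\sqrt n\,h(z)\}]+\ell\{nh(a_J)\}^{-1/2}.$$

By (4), $\int_{a_J}^{\ell}rh\le\omega/\sqrt n$.

Fix $m=f_{\theta_0}(x)$ with $|m|\le\ell$. Divide $[a_J,\ell]$ into intervals of length $1/\ell$ on which $r(z)$ and $p(z-m)$ vary by bounded factors. For a constant $r_0\le\ell$, the integral of $\operatorname{osc}(z-m,r_0)$ over such an interval telescopes and is at most $\ell r_0$. It follows that

$$\int_{a_J}^{\ell}\operatorname{osc}\{z-m,r(z)\}\,p(z-m)\,dz\le\ell\int_{a_J}^{\ell}r(z)\,p(z-m)\,dz.$$

Average over $x$, treat the left tail in the same way, and use Markov's inequality. This gives

$$\sum_{\zeta_k\notin[a_0,a_J]}\operatorname{osc}\{\epsilon_k,r(\zeta_k)\}\le\omega\sqrt n.\tag{19}$$

For the other indices, $|e_k-\epsilon_k|\le R/\sqrt n$. Since $\mathbb E\operatorname{osc}(\epsilon,r_0)\le Cr_0$ for $r_0\le1$, Markov's inequality and (19) prove (17).

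*Net points.* Fix $\xi'\in\mathcal N$ and an element $\eta$ of an orthonormal basis of $\mathbb H_n$. For a generic observation, put

$$Y=v_\eta\{\psi(e')-\psi(\epsilon)\},\qquad Y'=\operatorname{osc}(e',\delta).$$

Given $x$ with $D(x)\le\ell$, the map $\Lambda_x:\epsilon\mapsto e'$ moves points by at most $R/\sqrt n$ and has slope $1+O(R\Delta^{-1}n^{-1/2})$. By Fubini's theorem,

$$\mathbb E(Y\mid x)=\int\int_{\Lambda_x^{-1}(u)}^{u}v_\eta(x,m+e)\,p(e)\,de\;d\psi(u).$$

The inner interval has signed length $v_{\xi'}(x,m+u)/\sqrt n+O\{R/(\Delta n)\}$. On it, the integrand varies by at most $Re^{-c|u|}(\Delta n)^{-1/2}$. Hence

$$\sqrt n\,\mathbb EY=\int v_\eta v_{\xi'}\,d\nu+O(R\Delta^{-1}n^{-1/2}).$$

Fubini's theorem likewise gives $\mathbb EY'\le C\delta$ and $\mathbb E|Y|\le R/\sqrt n$. After truncation, $Y$ and $Y'$ are bounded by $R$, so their variances are at most $R/\sqrt n$. By Bernstein's inequality, their sample sums are within $Rn^{1/4}\Delta^{-1/2}$ of their expectations, simultaneously over the net and the basis. Passing from the basis to all unit vectors multiplies the errors for $Y$ by at most $R\Delta^{-1/2}$.

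*Conclusion.* Now replace $e_k'$ by $e_k$. Inside $[a_0,a_J]$, each summand changes by at most $RY'_k$. In the tails $|v_\eta|\le\ell$, so (19) applies. Replacing $\xi'$ by $\xi$ changes the integral by at most $C\Delta^{1/2}$. This proves (18) with $\dot f$ in place of $\dot f_\theta$, with error at most

$$R(n^{-1/4}\Delta^{-1}+\Delta^{1/2})+\omega.$$

It remains to bound $n^{-1/2}\sum_k(\dot f_\theta-\dot f)(x_k)\psi(e_k)$. The differences of gradients are at most $\ell/\sqrt n$, so (17) lets us replace $\psi(e_k)$ by $\psi(\epsilon_k)$. The resulting sum is centered given the covariates. Hoeffding's inequality and a net in $\beta$ bound it uniformly by $\ell/\sqrt n$. ∎

### A.4 Localization

Put $w_j(\theta)=G_j(\theta)-G_j(\theta_0)$, and let $|w(\theta)|$ be the Euclidean norm of this vector.

**Lemma 5.** *Uniformly over $\theta\in\Theta_n$,*

$$|w(\theta)|\ge c\sqrt n\min(|\theta-\theta_0|,1),\qquad\sum_jw_j(\theta)\{O_j-G_j(\theta_0)\}\le|w(\theta)|\log n+1.$$

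*Consequently $|\tilde\theta-\theta_0|\le C(\log n)/\sqrt n$.*

*Proof.* The density of $G$ is positive and Lipschitz. By (1.3), the gradient of $G_j$ at $\theta_0$ has a nonsingular second moment matrix, so Taylor's formula gives the first bound near $\theta_0$. On compact sets away from $\theta_0$, it follows from (1.3) and the uniform law of large numbers. In the linear case it extends to $\mathbb R^d$, because each $|w_j|$ is nondecreasing along rays from $\theta_0$.

The second bound is Hoeffding's inequality, given the covariates, on an $n^{-2}$-net of $\Theta_n$. Finally, the definition of $\tilde\theta$ gives $|w(\tilde\theta)|^2\le2\sum_jw_j(\tilde\theta)\{O_j-G_j(\theta_0)\}$. ∎

Consider now the exact posterior. Put $t_k=g(y_k)$, so that $t_n=\infty$, and set $t_0=-\infty$. Define

$$I_k=(t_{k-1},t_k],\qquad m_k=f_\theta(x_k),\qquad P_k=\int_{I_k}p(u-m_k)\,du.$$

Under the Bayesian bootstrap, $F_Z(t_1),\dots,F_Z(t_{n-1})$ are uniform order statistics. The posterior density of $(\theta,t)$ is therefore proportional to $\pi(\theta)q_\theta(t)$, where

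$$q_\theta(t)=Q(t)\prod_{k\le n}P_k,\qquad Q(t)=\frac{\prod_{k<n}p_Z(t_k)}{\prod_{k\le n}F_Z(I_k)}.$$

Augment the posterior by drawing each $z_k$ from $p(\cdot-m_k)$ restricted to $I_k$. The joint density is proportional to

$$\pi(\theta)\,Q(t)\prod_kp(z_k-m_k)\quad\text{on }z_1<t_1<z_2<\dots<t_{n-1}<z_n.\tag{20}$$

**Lemma 6.** *With probability tending to one, (20) is integrable. The posterior probability that $(\theta,z)$ is regular tends to one in probability.*

*Proof.* Condition on the covariates. Choose $M$ of type $\ell$ with $|f_\theta(x_i)|\le M-\log^2n$ on $\Theta_n$. Let $\sigma$ be the ordering of the responses and $\mathcal L(\sigma)$ its true conditional probability.

For $\theta\in\Theta_n$, a cell $I_k\subset[-M,M]$ and either endpoint $u$ of that cell, (1.1) and (6) give

$$\left|\log\frac{P_k}{F_Z(I_k)}-\log\frac{p(u-m_k)}{p_Z(u)}\right|\le\ell|I_k|.\tag{21}$$

These bounds sum to at most $2M\ell$. For every $\theta$ and every cell,

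$$P_k\le C\min(|I_k|,1)\exp\{-c\operatorname{dist}(m_k,I_k)\}.\tag{22}$$

*Step 1: the denominator.* Restrict to $|\theta-\theta_0|\le n^{-2}$ and $\max_{k<n}|t_k|\le M$. The two end cells have $P_k\ge e^{-\ell}$. Hence (6) and (21) give

$$q_\theta(t)\ge e^{-\ell}\prod_{k<n}p\{t_k-f_{\theta_0}(x_k)\}.$$

The integral of this product is at least the probability that a true latent sample has ordering $\sigma$ and lies in $[-M,M]$. By Markov's inequality, that is at least $\mathcal L(\sigma)/2$ with probability tending to one. Thus

$$\iint\pi q_\theta\ge e^{-\ell}\mathcal L(\sigma).\tag{23}$$

*Step 2: the numerator on $\Theta_n$.* Let $I_{k^*}$ be the cell containing zero. For $k\ne k^*$, let $u_k$ be the endpoint of $I_k$ nearer zero. These endpoints list $t_1,\dots,t_{n-1}$ once each.

By (7) and (22), any cell meeting $[-M,M]$ has $P_k/F_Z(I_k)\le e^\ell$. We use this for $I_{k^*}$ and for the at most two other cells that straddle $\pm M$. For those two, $p_Z(u_k)\le e^\ell p(u_k-m_k)$ as well.

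If $|u_k|>M$, log-concavity gives $P_k\le C\min(|I_k|,1)\,p(u_k-m_k)$, and we use (7). For the remaining cells we use (21). Together, these give

$$q_\theta(t)\le e^\ell\prod_{k\ne k^*}\kappa(u_k)\,p(u_k-m_k),$$

where $\kappa=1$ on $[-M,M]$ and $\kappa=L$ elsewhere.

Let $U_1,\dots,U_n$ be a latent sample from (2) at $\theta$, in the original labelling. Then $\mathbb E\kappa(U_i)^2\le1+1/n$, by the choice of $M$.

Suppose observation $i$ occupies the central cell and the other observations have endpoints $U_l$, $l\ne i$. Then $t$ consists of these values in increasing order, and $\sigma$ is the ordering of $U$ with $U_i$ replaced by zero. For a set $E$ of triples $(\sigma,\theta,t)$ with $\theta\in\Theta_n$, let $E^{(i)}$ be the event that this construction lands in $E$. Summing over $i$ and applying Cauchy–Schwarz gives

$$\mathbb E\left\{\mathcal L(\sigma)^{-1}\iint_E\pi q_\theta\right\}=\sum_\sigma\iint_E\pi q_\theta\le e^\ell\sup_{\theta\in\Theta_n,\ i}\mathrm{pr}_\theta(E^{(i)})^{1/2}.\tag{24}$$

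*Step 3: regularity.* Let $E$ be the set where at least one of the following fails:

$$\max_{k<n}|t_k|\le M+\lambda^2,\qquad\varrho\Big(\frac1n\sum_{k<n}\delta_{t_k},H_{n,\theta}\Big)\le\frac\lambda{\sqrt n},\qquad\sum_jw_j(\theta)\{G_j(\theta)-O_j\}\le\lambda|w(\theta)|.$$

Deleting $U_i$ changes the distance by at most $n^{-1/2}$. Replacing $U_i$ by zero changes the last sum by at most $|w(\theta)|$. The exponential tails of $p$, (12) and Hoeffding's inequality therefore give $\mathrm{pr}_\theta(E^{(i)})\le Cn^2e^{-c\lambda^2}$.

Take $\lambda$ to be a sufficiently large power of $\log n$. By (23) and (24), $E$ has posterior probability $o_P(1)$. Outside $E$, Lemma 5 gives $|w|^2\le(\lambda+\log n)|w|+1$, and hence $|\theta-\theta_0|\le\ell/\sqrt n$.

Since $z$ and $t$ interlace, (13) gives $\varrho(\mathbb F^z,H)\le\ell/\sqrt n$. By log-concavity, the excess of $z_n$ over $\max(t_{n-1},m_n)$ has a uniformly exponential tail, and similarly for $z_1$. Thus $\max_k|z_k|\le\ell$.

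*Step 4: $|\theta|>\log^2n$ in the linear case.* Put $d_k=\operatorname{dist}(m_k,I_k)$. By (7) and (22),

$$q_\theta(t)\le e^\ell C^n\prod_{k<n}L(t_k)\,\exp\Big(-c\sum_kd_k\Big).$$

We use two lower bounds for $\sum_kd_k$. First, $d_k\ge(|u_k|-\ell|\theta|)_+$ for $k\ne k^*$. Second, $d_k+d_{k'}\ge m_k-m_{k'}$ for $k<k'$, so

$$\sum_kd_k\ge\sum_j\big\{(1-2O_j)\,\theta^\top(x_{2j}-x_{2j-1})\big\}_+\ge cn|\theta|.$$

The last inequality is the uniform law of large numbers on the unit sphere. Its limit is positive by (1.3), because both values of $O_j$ have positive conditional probability.

Averaging the two lower bounds and integrating gives

$$\int q_\theta(t)\,dt\le e^\ell(\ell|\theta|)^{Cn}e^{-cn|\theta|}\le e^{-cn\log^2n}.$$

With probability at least $1-1/n$, we have $\mathcal L(\sigma)\ge1/(n\cdot n!)$. By (23), this region has vanishing posterior probability. This bound and (24) also prove integrability. ∎

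### A.5 Proof of Theorem 1 for the exact posterior

*Step 1: conditioning.* Put $k_j=n\mathbb F^\zeta(a_j)$. By (13), $0<k_0<\dots<k_J<n$. For a draw from (20), define $\xi=(\beta,B)\in\mathbb R^d\times\mathcal S_n$ by

$$\beta=\sqrt n(\theta-\theta_0),\qquad B(a_j)=\sqrt n(t_{k_j}-a_j).$$

The map $\Lambda(u)=u+B(u)/\sqrt n$ is increasing. Put $\bar z_k=\Lambda^{-1}(z_k)$ and $\bar t_k=\Lambda^{-1}(t_k)$. Then $\bar t_{k_j}=a_j$, and $\bar z_k$ lies in the same mesh interval or tail as $\zeta_k$.

If the draw is regular, (16) applied to $(a_j,t_{k_j})$ gives $\|B-B_z\|_\infty\le R\Delta^{1/2}$. Thus $\xi$ is a profile of $(\theta,z)$, and

$$|\bar z_k-\zeta_k|\le R(\Delta/n)^{1/2}\quad\text{when }\zeta_k\in[a_0,a_J].\tag{25}$$

Moreover, (15) applied to $(g_0(y),g(y))$ gives $\|\Psi_n-\Gamma\xi\|_\infty\le\omega$.

Condition on $\mathcal Z=(\bar z,\bar t,B(a_0),B(a_J))$. The estimates below are uniform over values of $\mathcal Z$ that arise from a regular draw. Given $\mathcal Z$, the vector $\xi$ lies in an affine space $\xi^\perp+\mathbb H_n$, where $\xi^\perp=\xi-\mathcal P\xi$ is fixed. Lemma 2(b) gives $\|\Gamma\xi^\perp\|_\infty\le\omega$.

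Let $\mathcal C$ be the convex subset of this affine space where $|\beta|\le\ell$ and $\|B\|_\infty\le R$. Choose these sequences so that $\mathcal C$ contains all regular draws, and contains $\xi^\perp+\hat\xi+W_n$ with probability tending to one. This is possible by Lemma 2 and the bound $1/h\le R$.

As $\xi$ varies in $\mathcal C$, the tail values $z_k$ do not move. By (25), the resulting configuration $(\theta,\Lambda\bar z)$ always has profile $\xi$.

Changing variables in (20) shows that the conditional density of $\xi$ is proportional to

$$\pi(\theta)\,Q(\Lambda\bar t)\prod_{\substack{k<n\\k\notin\{k_0,\dots,k_J\}}}\Lambda'(\bar t_k)\;e^{\Upsilon(\xi)},\qquad\Upsilon(\xi)=\sum_k\big[\log\Lambda'(\zeta_k)+\log p\{\Lambda\bar z_k-f_\theta(x_k)\}\big].\tag{26}$$

*Step 2: the prior factor is asymptotically constant on $\mathcal C$.* This holds for $\pi(\theta)$ by (1.4). Take $\Lambda'$ left-continuous. Restoring the omitted factors $\Lambda'(a_j)$ changes the product in (26) by a factor $1+O(R\Delta^{-2}n^{-1/2})$.

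Let $r=\Lambda'\,(p_Z\circ\Lambda)/p_Z$, and let $\bar r_k$ be its $p_Z$-weighted average on $(\bar t_{k-1},\bar t_k]$. Then

$$Q(\Lambda\bar t)\prod_{k<n}\Lambda'(\bar t_k)=Q(\bar t)\,\frac{r(\bar t_1)}{\bar r_1\bar r_n}\prod_{k=2}^{n-1}\frac{r(\bar t_k)}{\bar r_k}.$$

By (6) and (7), the logarithms of $p_Z$, $F_Z$ and $1-F_Z$ are $\ell$-Lipschitz on $[-\ell,\ell]$. Since $|\Lambda u-u|\le R/\sqrt n$, each of $r(\bar t_1)$, $\bar r_1$ and $\bar r_n$ is $1+o(1)$.

The slope $\Lambda'$ is constant on each cell. Hence the absolute logarithm of the last product is at most the variation of $\log(p_Z\circ\Lambda)-\log p_Z$ on $[-\ell,\ell]$, which is

$$\int_{-\ell}^{\ell}|\Lambda'(u)\chi(\Lambda u)-\chi(u)|\,du.$$

By (6), $\chi$ and its total variation are bounded by $\ell$ on this range. The integral is therefore at most $R\Delta^{-1}n^{-1/2}\to0$.

*Step 3: the likelihood gradient.* For a unit vector $\eta=(b,A)\in\mathbb H_n$, the derivative along a segment in $\mathcal C$ is, almost everywhere,

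$$\partial_\eta\Upsilon(\xi)=n^{-1/2}\sum_k\left[\frac{A'(\zeta_k)}{1+B'(\zeta_k)/\sqrt n}-\{A(\bar z_k)-b^\top\dot f_\theta(x_k)\}\psi(e_k)\right].$$

Since $\|B'\|_\infty\le R/\Delta$, (10) and (13) show that the first terms contribute

$$n^{-1/2}\sum_kA'(\zeta_k)-\int A'B'h+O(R\Delta^{-5/2}n^{-1/2}).$$

In the second terms, $|\psi(e_k)|\le\ell$. By (14) and (25), replacing $A(\bar z_k)$ by $A(\zeta_k)$ costs at most $R\Delta^{1/2}$. Lemma 4 and (8) now give

$$\partial_\eta\Upsilon(\xi)=\langle\hat\xi-\xi,\eta\rangle+o(1).$$

Thus, on $\mathcal C$,

$$\Upsilon(\xi)=-\tfrac12\|\xi-\xi^\perp-\hat\xi\|^2+\varphi(\xi),$$

where $\varphi$ has Lipschitz constant $\delta_n\to0$.

*Step 4: Gaussian approximation.* Extend $\varphi$ to $\xi^\perp+\mathbb H_n$ with the same Lipschitz constant. Under the law of $\xi^\perp+\hat\xi+W_n$, Gaussian concentration gives $\mathbb Ee^{u(\varphi-\mathbb E\varphi)}\le e^{u^2\delta_n^2/2}$ in every dimension. With Jensen's inequality,

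$$\mathbb E\big(e^{\varphi-\mathbb E\varphi}-1\big)^2\le e^{2\delta_n^2}-1\to0.$$

This Gaussian law gives $\mathcal C$ probability tending to one. Hence the posterior of $\xi$, given $\mathcal Z$ and $\xi\in\mathcal C$, is within $o_P(1)$ of it in total variation.

By Lemma 6, nonregular draws have posterior probability $o_P(1)$. We can therefore couple the posterior with $W_n$ so that $\xi=\xi^\perp+\hat\xi+W_n$ with probability tending to one. Since $\Psi_n=\Gamma\xi+o(1)$ and $\Gamma\xi^\perp=o(1)$, this proves (11). ∎

### A.6 Proof of Theorem 1 for Algorithm 1

*Step 1: the initial draw.* Put $z_k=g^*(y_k)$. For $k<n$, the values $\tilde F_Z(z_k)$ are uniform order statistics multiplied by $n/(n+1)$. By (12), $\varrho(\mathbb F^z,\tilde F_Z)\le\ell/\sqrt n$. The version of (12) with exponential weights gives $\varrho(\tilde F_Z,H_{n,\tilde\theta})\le\ell/\sqrt n$.

Also $n^{-2}\le\tilde F_Z(z_k)\le n/(n+1)$, so $\max_k|z_k|\le\ell$. By Lemma 5 and (13), $(\tilde\theta,z)$ is regular. Let $\xi=(\beta,B)$, with $B=B_z$, be its profile from Lemma 3. By (15),

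$$\Psi_n(\tilde\theta,g^*)=\Gamma\xi+o(1).\tag{27}$$

For $\eta=(b,A)\in\mathbb H_n$, put

$$\tilde s_{\eta,k}=A'(z_k)-\{A(z_k)-b^\top\dot f_{\tilde\theta}(x_k)\}\psi(e_k).$$

Define $\tilde\xi\in\mathbb H_n$ and a symmetric operator $\mathcal I$ on $\mathbb H_n$ by

$$\langle\tilde\xi,\eta\rangle=n^{-1/2}\sum_k\tilde s_{\eta,k},\qquad\langle\mathcal I\eta,\eta\rangle=n^{-1}\sum_k\tilde s_{\eta,k}^2.$$

Let $\eta^*=(b^*,A^*)$ be $\sqrt n$ times the adjustment $(b,\sum_jc_j\phi_j)$ in Algorithm 1. Given $g^*$, it is distributed as $\mathcal I^{-1}\tilde\xi+\mathcal I^{-1/2}W_n$.

*Step 2: the score.* Let $\|\eta\|\le1$. The definition of $B_z$ gives the exact identity

$$n^{-1/2}\sum_k\{A'(z_k)-A'(\zeta_k)\}=-\int A'\,(hB)'.\tag{28}$$

If $z_k$ or $\zeta_k$ lies in $[a_0,a_J]$, they differ by at most $R/\sqrt n$. Call $k$ *exceptional* if $\zeta_k$ is within this distance of a knot. By (13), there are at most $R\sqrt n/\Delta$ exceptional indices. For all other indices, $A'(z_k)=A'(\zeta_k)$ and $A(z_k)-A(\zeta_k)=A'(\zeta_k)(z_k-\zeta_k)$.

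Using (10), (14), (P2) and (17),

$$n^{-1/2}\sum_k\{A(z_k)-A(\zeta_k)\}\psi(e_k)=n^{-1}\sum_k(A'B)(\zeta_k)\psi(\epsilon_k)+O\{R(\Delta^{1/2}+\Delta^{-3/2}n^{-1/2})\}.$$

The average on the right is a bilinear form in $(A,B)$. For fixed arguments, its expectation is $-\int A'Bh'$.

Expand $\eta$ in an orthonormal basis and $B$ in hat functions. Each entry of the resulting matrix has variance at most $R/(\Delta n)$. Markov's inequality for its Frobenius norm shows that the form differs from $-\int A'Bh'$ by at most $R\Delta^{-2}n^{-1/2}$, uniformly over $\|\eta\|\le1$ and $\|B\|_\infty\le R$.

Combining this with (28) and (18), the terms containing $h'$ cancel:

$$\langle\tilde\xi,\eta\rangle=\langle\hat\xi,\eta\rangle-\int A'B'h-\int v_\eta v_\xi\,d\nu+o(1).$$

By (8), $\|\tilde\xi-\hat\xi+\mathcal P\xi\|=o(1)$.

*Step 3: the information matrix.* Both $\tilde s_{\eta,k}$ and $s_\eta(x_k,\zeta_k)$ are bounded by $R\Delta^{-1/2}$. Separating the exceptional indices and using (17) gives

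$$\sum_k|\tilde s_{\eta,k}-s_\eta(x_k,\zeta_k)|\le R\sqrt n\,\Delta^{-3/2}.$$

In an orthonormal basis, the empirical Gram matrix of the true scores has mean equal to the identity. Its entries have variances at most $R\Delta^{-2}/n$. Together, these facts give

$$\|\mathcal I-\mathrm{Id}\|_{\mathrm{op}}\le R\Delta^{-2}n^{-1/2}.$$

The norms of $\hat\xi$, $\xi$ and $W_n$ are at most $R/\Delta$. Since $\gamma<1/6$, we have $R\Delta^{-3}n^{-1/2}\to0$. Hence $\mathcal I$ is invertible and

$$\eta^*=\hat\xi-\mathcal P\xi+W_n+o_P(1)\quad\text{in }\mathbb H.\tag{29}$$

*Step 4: the output.* By (10), $\|(A^*)'\|_\infty\le R\Delta^{-3/2}<\sqrt n$, so the output $g$ is monotone. Uniformly in $y$,

$$\sqrt n\,[H\{g(y)\}-H\{g^*(y)\}]=(hA^*)\{g^*(y)\}+o(1)=(hA^*)\{g_0(y)\}+o(1).$$

The first equality is Taylor's formula. The second follows from (9), with error at most $R\Delta^{-1}n^{-1/4}$. Thus (27) and (29) give

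$$\Psi_n(\theta,g)=\Gamma(\xi-\mathcal P\xi)+V_n+\Gamma W_n+o_P(1).$$

Lemma 2(b) removes the first term, which proves (11). ∎

### A.7 Remaining proofs

*Proof of Proposition 1.* Almost surely $F_Y$ is discrete, and $F_Z(z_i)$ has a density. Hence $y_i$ falls on an atom of $F_Y$, and it equals $y$ with probability $\mathrm{pr}\{g(y-)<z_i\le g(y)\}$. The responses therefore have density $\Omega$ with respect to $F_Y^{\otimes n}$. Under sampling from $F_Y^{\otimes n}$, the posterior is $\pi\otimes\mathrm{DP}(\mu_0+\sum_i\delta_{y_i})$ (Ferguson, 1973). Bayes' formula multiplies this by $\Omega$. ∎

*Proof of Corollary 1.* The function $H^{-1}$ is continuously differentiable near $H\{g_0(K)\}$. By Theorem 1, the posterior of $\sqrt n(\theta-\theta_0,g-g_0)$ on $K$ is asymptotically the law of $V_n^K+W^K$. Here the superscript means that the functional coordinate is divided by $h$ and composed with $g_0$.

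The coordinates of $W^K$ are centered normal variables with uniformly bounded variances. Hence the medians satisfy

$$\sqrt n(\hat\theta-\theta_0,\hat g-g_0)=V_n^K+o_P(1)$$

uniformly. This gives both limit laws, and the expansion of $V_n$ gives efficiency.

The supremum norm of a nonzero, centered, continuous Gaussian process on $K$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. So $\sqrt n\,r_n$ converges in probability to its $(1-\alpha)$ quantile, and the coverage statement follows. The argument for a coordinate of $\theta$ is the same. ∎

*Proof of Proposition 2.* Let $z=g_0(y)$ in the unshifted model. A Bayesian bootstrap average of bounded variables is conditionally asymptotically normal about their sample mean, with their sample variance divided by $n$. The density of $\tilde F_Z$ is uniformly Lipschitz and converges pointwise in probability to $h$, so it converges locally uniformly.

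Inverting $\tilde F_Z$ shows that $g^*(y)$, centered and scaled by $\sqrt n$, has a conditional normal limit with variance

$$\frac{H(z)\{1-H(z)\}+\iota\operatorname{var}\{F_\epsilon(z-X^\top\theta_0)\}}{h(z)^2}.$$

Here $\iota=1$ for Dirichlet weights $\alpha^x$ and $\iota=0$ for equal weights. Shifting the covariates leaves this expression unchanged.

After the shift, the target is $g(y)+x_0^\top\theta$ in the original parametrization. Its information bound is

$$\Big\|\eta_z/h(z)+\sum_{j=1}^dx_{0j}\,\eta_j\Big\|^2.$$

The representers $\eta_1,\dots,\eta_d$ of the coordinates of $\theta$ are linearly independent, so this bound tends to infinity with $|x_0|$. ∎
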